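# Delayed State and Input Reconstruction from the Fewest Output Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A delayed filter for a system with unknown inputs corrects its estimate of a past state using later output samples, which we call taps. Existing filters read either one tap, which is not always enough, or a whole window. In this paper we determine how many taps are needed for left-invertible discrete-time linear systems without feedthrough. With $p$ unknown inputs and inherent delay $\rho$, we show that $\rho+1-\lfloor\rho/p\rfloor$ taps always suffice. The resulting filter has the least possible delay and converges whenever the invariant zeros lie inside the unit circle. The count is sharp for every $p$ and $\rho$, even if longer delays and divergent filters are allowed. Over all such systems of order $n$, the worst case is exactly $n+2-\lfloor\sqrt{4n+1}\rfloor$ taps. We also give the generic count within any fixed horizon, and show that computing the count for a given system is NP-hard with two inputs. Finally, if $\tau\ge2$ taps are the fewest possible, every unbiased $\tau$-tap filter has delay at most $(\tau-1)(n-p)$. For each $\tau$, two-input systems attain this bound up to an additive constant.

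## 1. Introduction

Faults, disturbances and attacks are commonly modelled as inputs about which nothing is known. In discrete time, the basic task is to recover the state $x_k$ and the unknown input $e_k$ of

$$x_{k+1}=Ax_k+He_k,\qquad y_k=Cx_k \tag{1.1}$$

from the outputs. An input may take several steps to become distinguishable at the output, so the estimates must in general lag behind the measurements.

Sain and Massey [2] characterized the shortest possible lag, the inherent delay $\rho$, and Willsky [3] sharpened their bound on it. For $\rho=0$, that is, when $CH$ has full column rank, unbiased filters were derived in [4], [5], and their stability is analysed in [6]. For general $\rho$, Sundaram and Hadjicostis [7] built observers that read a full window of consecutive outputs. Full windows also underlie later minimum-variance [8], deadbeat [9] and data-driven [10] methods. In the terminology of this paper, these constructions show that $\rho+1$ taps suffice.

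Chavan and Palanthandalam-Madapusi [1] went to the opposite extreme, with a delayed filter that reads a single output sample per update. They found a rank condition for its existence, showed that its delay is less than the system order, and related its convergence to the invariant zeros for square systems. They also exhibited an invertible system for which their filter does not exist, and they left convergence for non-square systems open.

This leaves a natural question. If one sample is not always enough, is the whole window ever needed, and if not, how much of it is? To our knowledge this has not been studied. Missing or selected samples have been considered in ordinary state reconstruction [11], [12], and invertibility has been studied for sparse inputs [13]. Here the inputs are arbitrary, and new unknowns keep entering the system during every skipped sample.

We make three contributions. First, we show that a block of at least $\lfloor\rho/p\rfloor$ consecutive samples can always be deleted from the window, at no cost in delay or convergence (Theorem 3.1). Second, we prove that no larger saving is possible in general (Theorem 3.3), and we determine the generic count and the complexity of the exact count (Theorems 3.2 and 3.4). Third, we find how long a filter with the fewest taps may have to wait, which can be many times the system order (Theorems 4.1 and 4.2).

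The gain parametrization in Section 2 follows the approach of [7]. The generic count uses two ideas from coding theory, superregular Toeplitz matrices [14] and information debt [15], [16].

We begin by setting up the filter.

## 2. Unbiased Filter with General Taps

Consider the system

$$x_{k+1}=Ax_k+He_k+w_k,\qquad y_k=Cx_k+v_k, \tag{2.1}$$

where $x_k\in\mathbb R^n$, $e_k\in\mathbb R^p$ with $p\ge1$, and $y_k\in\mathbb R^l$. The input $e_k$ is arbitrary, and $w_k,v_k$ are zero-mean noises. We write $[i,j]$ for an interval of integers.

Let $G(\zeta)\triangleq\sum_{i\ge0}CA^iH\,\zeta^i$, and identify an input sequence with the formal power series $e=\sum_{i\ge0}e_i\zeta^i$. We call $Ge$ the *response* to $e$. Its coefficient $(Ge)_t$ is the noise-free output $y_{t+1}$ when $x_0=0$.

Let $M_t$ be the block Toeplitz matrix that maps $(e_0,\dots,e_t)$ to $((Ge)_0,\dots,(Ge)_t)$. Put

$$\mu_t\triangleq\operatorname{rank}M_t,\qquad a_t\triangleq\mu_t-\mu_{t-1},$$

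with $\mu_t=0$ for $t<0$. The null vectors of $M_t$ with $e_0=0$ are the shifted null vectors of $M_{t-1}$. Hence, for $t\ge0$,

$$a_t=p-\dim\{e_0:\ Ge\text{ vanishes on }[0,t]\}.$$

In particular, $a_t$ is nondecreasing. The *inherent delay* $\rho$ is the least $t$ with $a_t=p$. Thus

$$Ge\equiv0 \pmod{\zeta^{\rho+1}}\quad\Longrightarrow\quad e_0=0. \tag{2.2}$$

Throughout, the system is assumed to be *left invertible*, that is, $\rho<\infty$. Then $\operatorname{rank}H=p\le l$. Moreover, $\lambda\in\mathbb C$ is an invariant zero if and only if $Ax+He_0=\lambda x$ and $Cx=0$ for some $x\ne0$ and some $e_0$. For a system without feedthrough, Willsky's bound [3] states that

$$\rho\le n-p. \tag{2.3}$$

We count delays as in [1]; the delay in [2], [3] is $\rho+1$.

For a finite nonempty set $T$ of nonnegative integers, called *taps*, consider the filter

$$\hat x_{k+1}=A\hat x_k+\sum_{t\in T}L_t\big(y_{k+1+t}-CA^{t+1}\hat x_k\big). \tag{2.4}$$

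Its delay is $r=\max T$. The filter of [1] has $T=\{r\}$, and a full-window filter has $T=[0,r]$.

Let $L$ be the block row of the gains $L_t$. Let $O_T$ be the block column of the matrices $CA^{t+1}$, $t\in T$, and let $M_T$ consist of the block rows of $M_r$ indexed by $T$. Put $E\triangleq[I_p\ 0\ \cdots\ 0]$ and $\mathbf e_k\triangleq(e_k,\dots,e_{k+r})$. The error $\varepsilon_k\triangleq x_k-\hat x_k$ then satisfies

$$\mathbb E[\varepsilon_{k+1}]=(A-LO_T)\,\mathbb E[\varepsilon_k]+(HE-LM_T)\,\mathbf e_k. \tag{2.5}$$

### A. Conditions for Unbiasedness

**Definition 2.1.** The filter (2.4) is *unbiased* if $\mathbb E[\varepsilon_0]=0$ implies $\mathbb E[\varepsilon_k]=0$ for all $k$ and all inputs. It is *convergent* if, in addition, $\mathbb E[\varepsilon_k]\to0$ from every initial error.

**Definition 2.2.** The set $T$ is *admissible* if every input whose response vanishes on $T$ has $e_0=0$. The least size of an admissible set is denoted by $\tau$.

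By (2.2), the window $[0,\rho]$ is admissible. Every admissible set has $\max T\ge\rho$.

**Theorem 2.1.** An unbiased filter with taps $T$ exists if and only if $T$ is admissible. In that case, choose $K$ with $KM_T=E$ and $P$ with $\ker P=\operatorname{im}M_T$. Then the unbiased gains are

$$L=HK+\Gamma P,\qquad \Gamma\text{ arbitrary}. \tag{2.6}$$

**Proof.** By (2.5), the filter is unbiased if and only if $LM_T=HE$. Since $H$ has full column rank, this equation is solvable if and only if $\ker M_T\subseteq\ker E$, which is admissibility. The same inclusion gives $K$. Finally, $(L-HK)M_T=0$ is equivalent to (2.6). ∎

### B. Convergence

**Definition 2.3.** Let $T$ be admissible. A number $\lambda\in\mathbb C$ is a *$T$-mode* if there are complex vectors $x\ne0$ and $\mathbf e=(e_0,\dots,e_r)$ such that

$$Ax+He_0=\lambda x,\qquad O_Tx+M_T\mathbf e=0. \tag{2.7}$$

An admissible set is *clean* if every nonzero $T$-mode is an invariant zero.

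Every invariant zero is a $T$-mode, as is seen by taking $e_i=\lambda^ie_0$.

**Theorem 2.2.** Let $T$ be admissible. Every $T$-mode is an eigenvalue of $A-LO_T$ for every unbiased gain $L$, and for some unbiased gain there are no other nonzero eigenvalues. In particular, if $T$ is clean, then a convergent filter with taps $T$ exists if and only if all invariant zeros lie inside the unit circle.

**Proof.** By (2.6),

$$A-LO_T=(A-HKO_T)-\Gamma PO_T.$$

The second equation in (2.7) has a solution $\mathbf e$ if and only if $PO_Tx=0$, and then $e_0=-KO_Tx$. Hence the $T$-modes are exactly the unobservable eigenvalues of the pair $(PO_T,\,A-HKO_T)$. These do not depend on $\Gamma$, while a suitable $\Gamma$ places the observable eigenvalues at zero. ∎

Thus a clean set is as good for convergence as any window. The next lemma identifies two kinds of clean sets.

**Lemma 2.1.** An admissible set $T$ is clean in each of the following cases.

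*i)* $0\in T$.

*ii)* $T=[m,\rho]$ with $1\le m\le\rho$, and no nonzero vector polynomial of degree less than $m$ agrees with a response modulo $\zeta^\rho$.

**Proof.** Let (2.7) hold with $\lambda\ne0$, and put $c\triangleq\lambda Cx$. It suffices to show that $c=0$.

From the initial state $x$, the input $(\lambda^ie_0)_{i\ge0}$ gives the outputs $y_{t+1}=\lambda^tc$. From the same state, the input $\mathbf e$ gives $y_{t+1}=0$ for $t\in T$. The two inputs agree at time $0$, so their difference has the form $\zeta e'$, and

$$(\zeta Ge')_t=\lambda^tc,\qquad t\in T. \tag{2.8}$$

In case *i)*, setting $t=0$ gives $c=0$.

In case *ii)*, equation (2.8) says that

$$\frac{c}{1-\lambda\zeta}-q\equiv\zeta Ge'\pmod{\zeta^{\rho+1}}$$

for some vector polynomial $q$ of degree less than $m$. Multiplying by $1-\lambda\zeta$ shows that

$$c-(1-\lambda\zeta)q=\zeta\tilde q,\qquad \deg\tilde q<m,\qquad \tilde q\equiv G\,(1-\lambda\zeta)e'\pmod{\zeta^\rho}.$$

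The hypothesis, applied to real and imaginary parts, gives $\tilde q=0$. Evaluating the polynomial identity $c=(1-\lambda\zeta)q$ at $\zeta=1/\lambda$ gives $c=0$. ∎

**Corollary 2.1.** If all invariant zeros lie inside the unit circle and $T$ is admissible, then there is a convergent filter with taps $T\cup\{0\}$.

For such systems, convergence therefore costs at most one tap more than unbiasedness. Section 5-B shows that the extra tap can be necessary.

### C. Input Reconstruction

The same taps also recover the input.

**Proposition 2.1.** Let $T$ be admissible, let $\mathbf y_k$ be the block column of the outputs $y_{k+1+t}$, $t\in T$, and define

$$\hat e_k\triangleq K(\mathbf y_k-O_T\hat x_k).$$

If the filter is unbiased and $\mathbb E[\varepsilon_0]=0$, then $\hat e_k$ is unbiased. If the filter is convergent, then the bias of $\hat e_k$ tends to zero from every initial error.

**Proof.** Up to zero-mean noise, $\mathbf y_k=O_Tx_k+M_T\mathbf e_k$. Hence $\mathbb E[\hat e_k-e_k]=KO_T\,\mathbb E[\varepsilon_k]$. ∎

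## 3. Existence and Minimum Number of Taps

### A. A Sufficient Number of Taps

We slide a gap of fixed length along the window. Each position at which the gap destroys admissibility uses up one dimension of a fixed space, and that space is too small for all positions to fail.

**Theorem 3.1.** Let $a\triangleq a_{\rho-1}$ and $m\triangleq\lfloor\rho/(a+1)\rfloor$. Then at least one of the sets

$$T_s\triangleq[0,\rho]\setminus[s,\,s+m-1],\qquad 0\le s\le\rho-m,$$

is clean. Since $a\le p-1$, every left-invertible system therefore has a clean set with delay $\rho$ and at most

$$\rho+1-\lfloor\rho/p\rfloor \tag{3.1}$$

taps.

**Proof.** If $m=0$, the claim follows from Lemma 2.1 *i)*. Let $m\ge1$, and for $0\le s\le\rho-m$ define

$$\mathcal U_s\triangleq\{q\in\mathbb R^l[\zeta]:\ \deg q<m,\ \ \zeta^sq\text{ agrees with a response modulo }\zeta^\rho\}.$$

A delayed response is again a response, so

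$$\mathcal U_0\subseteq\mathcal U_1\subseteq\dots\subseteq\mathcal U_{\rho-m}. \tag{3.2}$$

The last space is isomorphic to the kernel of the truncation map from $\operatorname{im}M_{\rho-1}$ onto $\operatorname{im}M_{\rho-m-1}$. Therefore

$$\dim\mathcal U_{\rho-m}=\mu_{\rho-1}-\mu_{\rho-m-1}\le am\le\rho-m. \tag{3.3}$$

Next, suppose that $s\ge1$ and $T_s$ is not admissible. Then there are an input $e$ with $e_0\ne0$ and a vector polynomial $q$ of degree less than $m$ such that

$$Ge\equiv\zeta^sq\pmod{\zeta^{\rho+1}}.$$

In particular, $q\in\mathcal U_s$. If also $q\in\mathcal U_{s-1}$, then $Ge'\equiv\zeta^{s-1}q\pmod{\zeta^\rho}$ for some $e'$, and so

$$G(e-\zeta e')\equiv0\pmod{\zeta^{\rho+1}}.$$

The input $e-\zeta e'$ has constant term $e_0\ne0$, which contradicts (2.2). Hence $\mathcal U_{s-1}\ne\mathcal U_s$.

If some $T_s$ with $s\ge1$ is admissible, then it contains $0$ and is clean by Lemma 2.1 *i)*.

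Otherwise, all $\rho-m$ inclusions in (3.2) are strict, and (3.3) forces $\mathcal U_0=\{0\}$. A response that vanishes on $T_0=[m,\rho]$ agrees modulo $\zeta^{\rho+1}$ with an element of $\mathcal U_0$, so it vanishes on all of $[0,\rho]$. By (2.2), $T_0$ is admissible, and by Lemma 2.1 *ii)* it is clean. ∎

The theorem gives a design procedure. Test $T_1,\dots,T_{\rho-m}$ for solvability of $KM_T=E$, and take any set that passes. If none does, take $T_0$. Then choose $\Gamma$ in (2.6) by pole placement.

### B. Generic Systems

The Smith form over the ring of formal power series gives a factorization

$$G=UDW,\qquad D=\operatorname{diag}(\zeta^{d_1},\dots,\zeta^{d_p}),\qquad 0\le d_1\le\dots\le d_p. \tag{3.4}$$

Here $U=\sum_i U_i\zeta^i$ is $l\times p$ with $\operatorname{rank}U_0=p$, and $W$ is $p\times p$ with $W(0)$ invertible. The numbers $d_j+1$ are the orders of the zeros at infinity.

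Put $\eta\triangleq DWe$. The responses are then the series $U\eta$, where the coefficient $\eta_{j,s}$ of $\zeta^s$ in the $j$th component is free for $s\ge d_j$ and zero otherwise. Furthermore, $e_0=0$ if and only if $\eta_{j,d_j}=0$ for all $j$. It follows that $\rho=d_p$, and that $\mu_t$ is the number of free coefficients with $s\le t$.

Fix a horizon $R\ge\rho$. In the block lower triangular Toeplitz matrix formed from $U_0,\dots,U_R$, call the block index of a row or column its *time*.

**Definition 3.1.** The series $U$ is *$R$-generic* if every square submatrix whose row times $t_1\le\dots\le t_\kappa$ and column times $s_1\le\dots\le s_\kappa$ satisfy $s_i\le t_i$ for all $i$ is nonsingular.

**Lemma 3.1.** The series $U$ is $R$-generic for all $(U_0,\dots,U_R)$ outside a proper algebraic set.

**Proof.** We use [14, Lemma 3.7]: in a scalar lower triangular Toeplitz matrix whose diagonals are independent indeterminates, the minor with rows $i_1<\dots<i_\kappa$ and columns $j_1<\dots<j_\kappa$ is nonzero whenever $j_\nu\le i_\nu$ for all $\nu$.

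Put $N=l+p-1$. From such a matrix, indexed from $0$, select the rows $Nt+p-1+i$ with $0\le i<l$ and the columns $Ns+j$ with $0\le j<p$, where $s,t\in[0,R]$. A selected column index is at most a selected row index exactly when $s\le t$. The selected matrix is thus block lower triangular Toeplitz, and all its minors specified in Definition 3.1 are nonzero. Hence each of these finitely many minors is a nonzero polynomial in the entries of $U_0,\dots,U_R$. ∎

For $T\subseteq[0,R]$, define

$$\Delta(t)\triangleq\mu_t-l\,\big|T\cap[0,t]\big|,\qquad -1\le t\le R.$$

This is the excess of unknowns over equations up to time $t$. It adapts the information debt of [15], [16] to inputs that reach the output with different delays.

**Theorem 3.2.** Let $U$ be $R$-generic. A set $T\subseteq[0,R]$ is admissible if and only if $\Delta$ attains its minimum at some $t\ge\rho$. The least size of an admissible subset of $[0,R]$ is

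$$\left\lceil\frac{\operatorname{rank}M_\rho}{l}\right\rceil=\left\lceil\frac1l\sum_{j=1}^p(\rho+1-d_j)\right\rceil. \tag{3.5}$$

**Proof.** Regard the free coefficients $\eta_{j,s}$, $s\le R$, as unknowns, and the scalar components of $(U\eta)_t=0$, $t\in T$, as equations. On a time interval $[s,t]$, the number of unknowns minus the number of equations is $\Delta(t)-\Delta(s-1)$. Let $b$ be the last minimizer of $\Delta$.

Suppose that $b\ge\rho$. Every interval $[s,b]$ contains at least as many equations as unknowns. Hence the $\mu_b$ unknowns in $[0,b]$ and the latest $\mu_b$ equations in $[0,b]$ satisfy the time condition in Definition 3.1. These equations involve no later unknowns, so they force all unknowns in $[0,b]$ to vanish. Thus $e_0=0$, and $T$ is admissible.

Suppose that $b<\rho$. Set all unknowns in $[0,b]$ to zero, which satisfies the equations in $[0,b]$, and set $\eta_{p,\rho}=1$. Every interval $[b+1,t]$ with $b<t\le R$ contains more unknowns than equations, so it still contains at least as many unassigned unknowns as equations. Let $\kappa$ be the number of equations after time $b$. These equations and the earliest $\kappa$ unassigned unknowns satisfy the time condition. We can therefore solve for those unknowns, with all others set to zero. The resulting response vanishes on $T$ and has $e_0\ne0$, so $T$ is not admissible.

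If $T$ is admissible, then $\Delta(b)\le\Delta(-1)=0$, and so $l|T|\ge\mu_b\ge\mu_\rho$. Conversely, let $T$ consist of the last $\lceil\mu_\rho/l\rceil$ elements of $[0,\rho]$. Then $\Delta$ is nonnegative before $T$, it is nonincreasing along $T$ because $a_t\le l$, and $\Delta(\rho)\le0$. Hence $b\ge\rho$. ∎

### C. Square Systems and Sharpness

For square systems, a longer delay never saves a tap.

**Lemma 3.2.** Let $l=p$. If $T$ is admissible, then so is $T\cap[0,\rho]$.

**Proof.** The factor $U$ in (3.4) is now invertible. Any series $\zeta^{\rho+1}g$ is therefore the response to $W^{-1}D^{-1}U^{-1}\zeta^{\rho+1}g$, which is a power series with zero constant term. Thus the part of a response after time $\rho$ can be cancelled without changing $e_0$ or the earlier part. ∎

**Theorem 3.3.** For every $p\ge1$ and $\rho\ge0$, there is a square system of order $p+\rho$ with $p$ inputs, inherent delay $\rho$ and no invariant zeros, for which

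$$\tau=\rho+1-\lfloor\rho/p\rfloor.$$

**Proof.** Write $e_k=(\alpha_k,\beta_k)\in\mathbb R^{p-1}\times\mathbb R$. For a row polynomial $f=\sum_{j<\rho}f_j\zeta^j$, consider the system

$$\xi_{k+1}=\alpha_k,\qquad \chi^j_{k+1}=\chi^{j+1}_k+f_j\alpha_k\ \ (0\le j<\rho),\qquad \chi^\rho_{k+1}=\beta_k,\qquad y_k=(\xi_k,\chi^0_k). \tag{3.6}$$

It has order $p+\rho$, and

$$G=\begin{bmatrix}I_{p-1}&0\\ f&\zeta^\rho\end{bmatrix}.$$

If $Ax+He_0=\lambda x$ and $Cx=0$, then $\xi=0$, $\alpha_0=0$, $\chi^0=0$ and $\chi^{j+1}=\lambda\chi^j$, so $x=0$. Hence there are no invariant zeros. If $p=1$ or $\rho=0$, then clearly $\tau=1$, as claimed.

Otherwise, choose a $\rho$-generic $p\times p$ series $U$ by Lemma 3.1, and partition it into blocks $U_{ij}$ of sizes $p-1$ and $1$. Both $U(0)$ and $U_{11}(0)$ are invertible. Choose $f\equiv U_{21}U_{11}^{-1}\pmod{\zeta^\rho}$, and put $D=\operatorname{diag}(I_{p-1},\zeta^\rho)$. Then $UD=GV$, where

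$$V=\begin{bmatrix}U_{11}&\zeta^\rho U_{12}\\ \zeta^{-\rho}(U_{21}-fU_{11})&U_{22}-fU_{12}\end{bmatrix}$$

is a power series with $\det V=\det U$. Thus $G=UDV^{-1}$ has the form (3.4), the inherent delay is $\rho$, and $\mu_\rho=p(\rho+1)-\rho$. Lemma 3.2 and Theorem 3.2 with $R=\rho$ now give

$$\tau=\lceil\mu_\rho/p\rceil=\rho+1-\lfloor\rho/p\rfloor.\qquad∎$$

**Corollary 3.1.** Every left-invertible system of order $n$ has a clean set with delay $\rho$ and at most

$$n+2-\lfloor\sqrt{4n+1}\rfloor$$

taps. For every $n\ge1$, there is a square left-invertible system of order $n$ without invariant zeros that has no smaller admissible set.

**Proof.** The expression (3.1) is nondecreasing in $\rho$. By (2.3), it is at most $n+2-(p+\lfloor n/p\rfloor)$. Theorem 3.3 attains this value for each $p\in[1,n]$.

It remains to minimize $p+\lfloor n/p\rfloor$, and values $p>n$ do not lower the minimum. For a positive integer $j$, the inequality $p+\lfloor n/p\rfloor\le j$ is equivalent to $p(j+1-p)\ge n+1$. This holds for some $p\ge1$ if and only if $(j+1)^2\ge4n+4$. Since squares are $0$ or $1$ modulo $4$, the last condition is equivalent to $(j+1)^2>4n+1$. The least such $j$ is $\lfloor\sqrt{4n+1}\rfloor$. ∎

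### D. Non-square Systems and Complexity

With one input, Theorem 3.1 gives $\tau=1$. With two inputs and many outputs, finding $\tau$ is already hard.

We use *Sidon sets*, which are sets of integers in which each nonzero difference arises from only one ordered pair. The numbers

$$\sigma_i=(2q+1)i^2+i,\qquad 0\le i\le q, \tag{3.7}$$

form such a set. Indeed, the residue of $\sigma_i-\sigma_j$ modulo $2q+1$ determines $i-j$, and the difference itself then determines $i^2-j^2$.

**Theorem 3.4.** Computing $\tau$ is NP-hard, even for systems with two inputs, nilpotent $A$, and all entries of $A,H,C$ in $\{0,1\}$.

**Proof.** We reduce from minimum set cover, which is NP-hard [17]. Let $S_1,\dots,S_h$ be sets with union $[1,q]$. Using (3.7), put $B=\sigma_q$, $t_j=3jB$ for $1\le j\le h+1$, and $r=t_{h+1}$.

Let the inputs be $\alpha$ and $\beta$, taken to be zero at negative times. Let the response at time $t$ have the components

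$$\alpha_{t-t_j+\sigma_i}\ \ (1\le j\le h,\ i\in S_j),\qquad \alpha_{t-r},\qquad \beta_{t-r}+\sum_{i=1}^q\alpha_{t-r+\sigma_i}.$$

Two shift registers of length $r+1$ give a realization of the required form and of polynomial size.

If the sets $S_j$, $j\in J$, form a cover, then $\{r\}\cup\{t_j:j\in J\}$ is admissible. Indeed, the taps $t_j$ determine $\alpha_{\sigma_1},\dots,\alpha_{\sigma_q}$, and the tap $r$ then determines $\alpha_0$ and $\beta_0$. In particular, the system is left invertible.

Conversely, let $T$ be admissible. It contains $r$, since $\beta_0$ appears at no other time. Say that a tap $t\ne r$ *touches* $i\in[1,q]$ if $\alpha_{\sigma_i}$ appears in the response at time $t$. Every $i$ is touched by some tap in $T\setminus\{r\}$. Otherwise, the input whose only nonzero entries are $\alpha_{\sigma_i}=1$ and $\beta_0=-1$ would have zero response on $T$.

If $t$ touches $i$, then $t-t_j=\sigma_i-\sigma_{i'}$ for some $j\in[1,h+1]$ and $i'\in[0,q]$. Since $|t-t_j|\le B$, the tap determines $j$. If $t=t_j$, it touches exactly the elements of $S_j$. Otherwise, it touches only one element, by the Sidon property. Hence there is a cover with at most $|T|-1$ sets.

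It follows that $\tau-1$ is the size of a minimum cover. ∎

## 4. Maximum Delay

An unbiased one-tap filter has delay less than $n$ [1, Lemma 3.1]. For square systems, Lemma 3.2 shows that every smallest admissible set has delay exactly $\rho$. The following bound holds for all systems that need more than one tap.

**Theorem 4.1.** Let $\tau\ge2$. Then every admissible set $T$ with $|T|=\tau$ satisfies

$$\max T\le(\tau-1)(n-p).$$

**Proof.** By Theorem 3.1, we have $p\ge2$. Write $T=\{t_1<\dots<t_\tau\}$, and let $\mathcal R_j\triangleq\operatorname{im}[H\ AH\ \cdots\ A^{j-1}H]$.

First, we claim that $\dim\mathcal R_{t_1+1}=p(t_1+1)$. If not, the columns of $[H\ \cdots\ A^{t_1}H]$ satisfy a nontrivial relation. Multiplying it by a power of $A$ gives

$$\sum_{i=0}^{t_1}A^{t_1-i}He_i=0\qquad\text{with } e_0\ne0.$$

This input, followed by zeros, has zero response at all $t\ge t_1$, contrary to admissibility.

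The spaces $\mathcal R_j$ grow strictly until they equal the reachable subspace. Hence $\mathcal R_\nu$ is the reachable subspace for

$$\nu\triangleq t_1+1+n-p(t_1+1).$$

Next, let $1\le i<\tau$. The set $\{t_1,\dots,t_i\}$ is not admissible, so some inputs $e_0,\dots,e_{t_i}$ with $e_0\ne0$ give zero response on it. The resulting state satisfies $A^\nu x_{t_i+1}\in\mathcal R_\nu$. It can therefore be steered to zero in $\nu$ further steps and kept there, so that the response also vanishes at all $t\ge t_i+\nu$. Since $T$ is admissible,

$$t_{i+1}-t_i\le\nu-1=n-p-(p-1)t_1.$$

Summing over $i$ and using $(\tau-1)(p-1)\ge1$ gives the result. ∎

The factor $\tau-1$ cannot be reduced, even for systems whose inherent delay stays bounded.

**Theorem 4.2.** For each $m\ge1$, there is a constant $c_m$ with the following property. For every sufficiently large $n$, there is a two-input system of order $n$ with $\rho\le c_m$ and $\tau=m+1$, whose only smallest admissible set has delay at least $mn-c_m$.

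**Proof.** Choose disjoint subsets $S_0,\dots,S_{m-1}$ of a Sidon set in $[1,B]$, each with $2(m+1)^2$ elements, where $B$ depends only on $m$. For inputs $\alpha,\beta$ that vanish at negative times, put

$$z^i_t\triangleq\sum_{s\in S_i}\alpha_{t-s}\quad(0\le i<m),\qquad z^m_t\triangleq0.$$

For $N\ge1$, let the response at time $t$ have the components

$$\alpha_{t-B},\qquad \beta_{t-B}+z^0_t,\qquad z^{i-1}_{t-N}-z^i_t\quad(1\le i\le m). \tag{4.1}$$

Two shift registers realize this system with order $n=N+2B+2$. If the response vanishes on $[0,2B]$, then $\alpha_0=\dots=\alpha_B=0$, and hence $\beta_0=0$. Thus $\rho\le2B$.

Let $T^*\triangleq\{B+iN:0\le i\le m\}$. If the response vanishes on $T^*$, then $\alpha_0=0$ and

$$-\beta_0=z^0_B=z^1_{B+N}=\dots=z^m_{B+mN}=0.$$

Thus $T^*$ is admissible.

Now let $|T|\le m+1$, and suppose that $B+jN\notin T$ for some $j\in[0,m]$. We show that $T$ is not admissible. If $j=0$, this is clear, because $\beta_0$ appears only at time $B$.

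Let $j\ge1$, and call the pairs $(i,B+iN)$ with $0\le i<j$ *special*. Let $\mathcal P$ consist of the special pairs and all pairs $(i,t)$ and $(i,t-N)$ with $0\le i<m$ and $t\in T$. Assign to a pair $(i,t)$ the support $t-S_i$. By the Sidon property and the disjointness of the $S_i$, the supports of distinct pairs share at most one point. Moreover,

$$|\mathcal P|+|T|\le2m(m+1)+m+(m+1)<2(m+1)^2.$$

Hence the support of each special pair contains a point that lies neither in $T-B$ nor in the support of another pair in $\mathcal P$. This point is nonnegative, since $S_i\subseteq[1,B]$.

Set $\alpha$ equal to $1$ at these $j$ points, set $\beta_0=-1$, and set all other input entries to zero. Then $z^i_t=1$ on the special pairs and $z^i_t=0$ on the rest of $\mathcal P$. The first two components in (4.1) therefore vanish on $T$. For $t\in T$, the component $z^{i-1}_{t-N}-z^i_t$ could be nonzero only if $i=j$ and $t=B+jN$, which is excluded. Thus $T$ is not admissible.

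It follows that $T^*$ is the only smallest admissible set. Its delay is $B+mN\ge mn-2m(B+1)$, so we may take $c_m=2m(B+1)$. ∎

## 5. Illustrative Examples

### A. A Square System

Take (3.6) with $p=2$, $\rho=4$ and $f=\zeta+\zeta^2+2\zeta^3$. The response at time $t$ is

$$\big(\alpha_t,\ \ \alpha_{t-1}+\alpha_{t-2}+2\alpha_{t-3}+\beta_{t-4}\big).$$

Every admissible set contains $4$. The input with nonzero entries $\alpha_3=1$, $\beta_0=-1$ has zero response on $\{0,1,2,4\}$. The input with nonzero entries $\alpha_1=1$, $\alpha_2=\beta_0=-1$ has zero response on $\{3,4\}$. Hence at least three taps are needed, which is the value of (3.1).

Now take $T=\{2,3,4\}$, and write $(g^1_t,g^2_t)=y_{k+1+t}-CA^{t+1}\hat x_k$. The matrix $M_T$ has full row rank, so the unbiased filter is unique. It is $\hat x_{k+1}=A\hat x_k+H\hat e_k$, where

$$\hat e_k=\big(g^2_3-g^2_2-g^1_2,\ \ \ g^2_4+2g^2_3-4g^2_2-g^1_3-3g^1_2\big).$$

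A response that vanishes at $t=2,3$ has $\alpha_0+\alpha_1=2\alpha_0+\alpha_1=0$, so it also vanishes at $t=0,1$. By Lemma 2.1 *ii)*, the set $T$ is clean. There are no invariant zeros, so the noise-free error vanishes after finitely many steps.

The placement of the taps matters. The set $\{1,3,4\}$ is also admissible, but it has the mode $\lambda=\mathrm i$. To see this, choose $e_0$ with $G(1/\lambda)e_0=c\triangleq(1,0)$, and put $x=(\lambda I-A)^{-1}He_0$. From $x$, the input $(\lambda^je_0)_{j\ge0}$ gives $y_{t+1}=\lambda^tc$. The input whose nonzero entries are $(\alpha_1,\dots,\alpha_4)=(\mathrm i,-\mathrm i,-\mathrm i,1)$ has response $\lambda^tc$ at $t=1,3,4$. Subtracting it gives (2.7). Hence no filter with taps $\{1,3,4\}$ is convergent.

### B. A Non-square System

Let $x_k=(\alpha_{k-1},\alpha_{k-2},\alpha_{k-3},\beta_{k-1},\beta_{k-2})$ and

$$y_k=(\alpha_{k-1},\ \ \alpha_{k-2}-2\alpha_{k-3},\ \ \beta_{k-2}).$$

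If $Ax+He_0=\lambda x$, then $x=(\lambda^2\gamma,\lambda\gamma,\gamma,\lambda\delta,\delta)$ for some $\gamma,\delta$, and $Cx=(\lambda^2\gamma,(\lambda-2)\gamma,\delta)$. Hence there are no invariant zeros.

The only admissible singleton is $\{1\}$. For this set, (2.7) holds with

$$\lambda=2,\qquad x=(4,2,1,0,0),\qquad e_0=(8,0),\qquad e_1=0.$$

Thus $(A-LO_T)x=2x$ for every unbiased gain. Every unbiased one-tap filter diverges from this initial error, even if its gain varies with time. By Corollary 2.1, the taps $\{0,1\}$ admit a convergent filter.

## 6. Relationship with Existing Filters

For $T=\{0\}$, the unbiasedness constraint is the condition $LCH=H$ of [4], [5]. For $T=[0,\rho]$, Theorem 2.2 and Lemma 2.1 *i)* recover the known invariant-zero criterion for full-window observers [7].

For $T=\{r\}$, the constraint is that of [1, Theorem 2.1]. Theorem 2.2 then decides, for square and non-square systems alike, whether some unbiased constant gain makes that filter converge. The invariant zeros alone do not decide this, as Section 5-B shows. They do in the following case, which includes every square system covered by [1].

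**Proposition 6.1.** Suppose that $CA^dH=0$ for $d<r$ and $\operatorname{rank}(CA^rH)=p$. Then a convergent filter with the single tap $r$ exists if and only if all invariant zeros lie inside the unit circle. The hypothesis holds, with $r=\rho$, for every left-invertible single-input system.

**Proof.** Here $\rho=r$ and $a_{\rho-1}=0$. Theorem 3.1 with $m=\rho$ shows that $\{\rho\}$ is clean, and Theorem 2.2 applies. If $p=1$, the first nonzero Markov parameter has rank $p$. ∎

## 7. Remarks

The lower bounds on the number of taps do not depend on the linearity of (2.4). If $T$ is not admissible, there are two noise-free trajectories that agree up to time $k$ and at all the tapped outputs, but differ in $e_k$ and $x_{k+1}$. No rule can distinguish them from these data, even if it knows the past exactly.

The number of taps counts the output samples read, and the gain matrices applied, in one update. It does not measure storage, since a sample may have to be kept until an earlier tap reads it. We have also not optimized the error variance, and removing taps may increase the sensitivity to noise.

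Known inputs can be handled by subtracting their contribution from the state and the outputs. This changes none of the results.

## 8. Conclusions

We studied the delayed filters that lie between the one-sample filter and the full-window observer. For left-invertible systems without feedthrough, the key results are as follows.

1. At most $\rho+1-\lfloor\rho/p\rfloor$ taps are needed, with no loss in delay or convergence. This is sharp for all $p$ and $\rho$.
2. The worst case over systems of order $n$ is exactly $n+2-\lfloor\sqrt{4n+1}\rfloor$ taps.
3. For given orders of the zeros at infinity and any fixed horizon $R\ge\rho$, unbiasedness generically needs $\lceil\operatorname{rank}M_\rho/l\rceil$ taps. Computing the exact number for a given system is NP-hard with two inputs.
4. If $\tau\ge2$, an unbiased filter with the fewest taps has delay at most $(\tau-1)(n-p)$. For each $\tau$, two-input systems attain this up to an additive constant.

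The trade-off between the number of taps and the error variance remains to be determined.
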